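# The Exact Value of a Budget in Large-Scale Virtual Screening and Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In virtual screening, a noisy evaluator such as a large language model (LLM) is queried to select and rank $m$ of $k$ alternatives. Li, Fan, and Hong (2024) showed that a budget $ck$ keeps the success probability of a greedy algorithm away from zero as $k\to\infty$, provided that responses are independent and normal. We determine the largest success probability that this budget can guarantee. It equals $\Psi_F(c)^m$, where $F$ is the population of alternatives and $\Psi_F(c)$ is the power of the best sequential test of a *single* alternative at expected cost $c$. One algorithm attains this value for every $F$ and also ranks its selection, and no algorithm guarantees more, even if it is told $F$. The result allows heavy tails, unknown variances, adjustable temperature and dependent follow-up responses. We then let $m$ grow. For normal responses with variance $\sigma^2$ and indifference zone $\delta$, screening has a sharp budget threshold at $2\sigma^2\delta^{-2}k\log m$, and screening with ranking has one at $2\sigma^2\delta^{-2}(k+3m)\log m$. Ranking is therefore free to first order exactly when $m=o(k)$.

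> "... the size and composition of the samples are not fixed in advance but are functions of the observations themselves."
> — Robbins (1952)

## 1. Introduction

A firm with thousands of candidate designs can ask an LLM to score them and forward only a shortlist to people. Each score is random and each query has a price. The firm must decide which design to ask about next, and it would like to know beforehand how reliable a shortlist its money can buy.

Li, Fan, and Hong (2024), henceforth LFH, formulate this task as choosing $m$ of $k$ alternatives under a budget $B$. Their explore-first top-$m$ greedy (EFG-$m$) algorithm is *sample optimal*: with $B=ck$, its probability of good screening stays positive as $k$ grows. They also find that, for fixed $m$, the shortlist is ranked well at no asymptotic cost.

Sample optimality fixes the order of the budget, but it does not distinguish an algorithm that succeeds 60% of the time from one that succeeds 99% of the time. The question that motivates LFH, namely how to maximize screening quality under a given budget, therefore remains. They also leave open the effects of non-normal responses, of the sampling temperature, and of cheap but dependent follow-up responses. Finally, their analysis does not say how long a shortlist can be before ranking it has a cost.

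### 1.1. Our Contributions

We first solve the budget allocation problem in the regime of LFH, for a general evaluator. Theorem 1 shows that the optimal limiting success probability is $\Psi_F(c)^m$, with or without ranking. This holds at every $c>0$, so the error probability need not be small. The upper bound applies to all adaptive algorithms, and the matching algorithm does not know the population $F$.

The theorem turns questions about the evaluator into questions about one alternative. Proposition 1 answers three of them. For normal responses, it locates the optimum in an experiment of LFH between $0.988$ and $0.991$, where they report about $0.6$ for EFG-$m$. For yes/no verdicts, it identifies the best temperature. For conversations, it quantifies the saving from follow-ups when their independence cannot be assumed.

Lastly, Theorem 2 gives the price of ranking when $m$ grows. With normal responses, ranking multiplies the worst-case budget by $1+3m/k$.

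### 1.2. Literature Review

Sample optimality for selecting the best is studied by Hong et al. (2022) and Li et al. (2025a), and under bounded variances by Li et al. (2025b). For top-$m$ selection, Kalyanakrishnan et al. (2012) establish the worst-case order $k\delta^{-2}\log(m/\alpha)$ at error $\alpha$, and Chen et al. (2017) give instance-wise bounds up to doubly logarithmic factors. Katariya et al. (2018) give order bounds for coarse ranking. None of these results determines the optimal success probability.

Two works are closest to ours. For $m=1$, Hassidim et al. (2020) obtain a leading constant for large $k$ and small $\alpha$, with a matching lower bound for elimination algorithms. We borrow their use of a random subset as a fallback. Malloy and Nowak (2014) find the threshold $\log m/\mathrm{KL}$ per coordinate for sparse recovery with a known null law. Their lower bound concerns coordinate-wise procedures, while Castro (2014) treats general procedures for normal noise and an expected-error criterion. The screening threshold in Theorem 2 agrees with these results when $m=o(k)$, but it holds for arbitrary unknown means.

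Exact optimal rules are known for a single target and two known symmetric laws (Castañón 1995). The choice among experiments has been studied for fixed $k$ and vanishing error (Chernoff 1959, Cohen and Zhao 2015). Our algorithm learns the population in the spirit of Robbins (1951). Our upper bound begins with a Lagrangian relaxation, as in Whittle (1988) and Brown and Smith (2020). Their objectives are sums over alternatives, whereas ours is the event that $m$ rare alternatives are all found. Argument 2 below bridges this difference.

Section 2 states the problem, and Section 3 presents the algorithm. Section 4 establishes and evaluates the optimal value. Section 5 treats long shortlists, and Section 6 concludes. Detailed proofs are in the e-companion.

## 2. Problem Statement

### 2.1. Evaluators and Virtual Screening

Alternative $i\in\{1,\dots,k\}$ has an unknown *type* $\theta_i$ in a compact metric space $(\Theta,d)$. Its performance is $\mu_i=\mu(\theta_i)$, where $\mu$ is continuous. A query uses a *mode* $a$ from a finite set and costs $h(a)\ge1$. A mode may specify a prompt, a temperature, or a follow-up in an open conversation.

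The *transcript* $w$ of an alternative lists its past modes and responses. Given everything observed so far, its next response has density $f_{\theta_i}(y\mid w,a)$ with respect to a fixed measure, where $f$ is jointly measurable. Responses about one alternative may thus be dependent and biased. The model is known, but the types are not.

A *protocol* is a possibly randomized rule for querying one alternative at bounded total cost. A *test* $T$ is a protocol that ends by passing or rejecting the alternative. Let $\pi_T(\theta)$ be its pass probability and $e_T(\theta)$ its expected cost. For any function $g$ and distribution $F$ on $\Theta$, write $g(F)=\int g\,dF$.

**Assumption 1.**

(i) For every test $T$, the functions $\pi_T$ and $e_T$ are continuous.

(ii) For every $\eta>0$ there is a protocol that, for every type and after any earlier transcript, estimates the type within distance $\eta$ with probability at least $3/4$.

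The assumption holds for i.i.d. responses from any family that is compact in total variation (Yatracos 1985). Examples are normal, lognormal and Pareto families with compact parameter sets. It also holds when responses take finitely many values, independent conversations can be opened at will, and types are identified with their transcript probabilities. In that case the dependence within a conversation is unrestricted.

### 2.2. Budget Allocation for Virtual Screening

An algorithm chooses alternatives and modes adaptively, spends at most $B$, and returns an ordered list of $m$ alternatives. Let $\mu_{(j)}$ be the $j$th largest performance, and fix $\delta>0$.

- The list is a *good screening* if every member has $\mu_i>\mu_{(m)}-\delta$.
- It has a *good ranking* if $i$ precedes $j$ whenever both are listed and $\mu_i-\mu_j\ge\delta$.

Let $\mathrm{PGS}_m$ be the probability of the first event and $\mathrm{PGSR}_m$ the probability of both. These are the criteria of LFH, except that we treat a difference of exactly $\delta$ as meaningful in both definitions.

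### 2.3. Populations and Screening Power

Until Section 5, we fix $m$ and $c>0$, set $B=ck$, and let $k\to\infty$. Let $F_k$ be the empirical distribution of the types. A sequence of configurations *has population* $F$ if $F_k\to F$ weakly. The population says nothing about any $o(k)$ alternatives, and the best ones may be among them. We therefore seek the best guarantee that is valid for all sequences with population $F$.

Let $\mu_F$ be the maximum of $\mu$ on the support of $F$, and let $\Theta_F=\{\theta:\mu(\theta)\ge\mu_F+\delta\}$. A minimum of probabilities over the empty set is taken to be one.

**Definition 1.** The *screening power* is $\Psi_F(c)=\lim_{\varepsilon\downarrow0}\Psi_F^\varepsilon(c)$, where
$$\Psi_F^\varepsilon(c)=\sup\Big\{\min_{\theta\in\Theta_F}\pi_T(\theta):\ e_T(F)\le c,\ \pi_T(F)\le\varepsilon\Big\}.$$

This quantity involves neither $k$ nor $m$. Because tests can be mixed at random, both $\Psi_F^\varepsilon$ and $\Psi_F$ are concave and nondecreasing on $[0,\infty)$.

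## 3. Algorithm Design and Performance Analysis

### 3.1. Budget Allocation via Survey, Test and Rank

We need two subroutines, which are constructed in EC.1.

**Lemma 1.** *Under Assumption 1, the following are available after any earlier transcript.*

*(a) For $\eta>0$ and $0<\alpha\le1/2$, a protocol of cost at most $C_\eta\log(1/\alpha)$ returns $\hat\theta$ such that, with probability at least $1-\alpha$, both $d(\hat\theta,\theta)\le\eta$ and $|\mu(\hat\theta)-\mu(\theta)|\le\eta$.*

*(b) For $\alpha\in(0,1)$ there is a constant $C(\alpha)=O(\log(2/\alpha))$ with the following property. For every level $b$ and integer $R\ge1$, some test of cost $O(R^2)$ passes each type with $\mu\ge b+3\delta/4$ with probability at least $1-\alpha$. On each type with $\mu\le b+\delta/4$, it has expected cost at most $C(\alpha)$ and passes with probability at most $2^{-R}$.*

We call (a) with $\alpha=k^{-2}$ a *precise measurement*. We call (b) with $R=\lceil\log_2k\rceil$ a *confirmation*.

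The space of continuous functions on $\Theta$ is separable. Hence some countable family of tests has pairs $(\pi_T,e_T)$ that are uniformly dense among those of all tests. Enumerate as $(T_j,\alpha_j)$ all combinations of such a test with an error level in $\{1/2,1/3,\dots\}$, beginning with a test that rejects at once. Define the load and the reliability of the $j$th combination by
$$g_j=e_{T_j}+C(\alpha_j)\pi_{T_j},\qquad s_j(x)=(1-\alpha_j)\min_{\mu(\theta)\ge x}\pi_{T_j}(\theta).$$
Each $s_j$ is nondecreasing and, by compactness, left-continuous.

Given an integer $J>2/c$, choose $\eta\le\min\{\delta/12,1/(4J)\}$ so small that moving a type by $\eta$ changes each of $g_1,\dots,g_J$ by at most $1/(4J)$.

**Algorithm 1: Survey–Test–Rank (STR).**

1. *Survey.* Precisely measure $\lceil\sqrt k\rceil$ alternatives chosen at random. Let $\hat b$ be the $m$th largest estimated performance, and let $\hat F$ be the empirical distribution of the estimated types.
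2. *Test.* Among the $j\le J$ with $g_j(\hat F)\le c-1/J$, choose one that maximizes $s_j(\hat b+\delta-3\eta)$. Apply $T_j$ to each remaining alternative. If it passes, confirm it at level $\hat b$ with error $\alpha_j$.
3. *Rank.* Precisely measure the confirmed alternatives. From these and the surveyed ones, return the $m$ with the largest estimated performance, in decreasing order.

If the budget runs out, return any list.

### 3.2. A Lower Bound for the PGSR$_m$

**Lemma 2.** *Let $k'=\lceil k^{2/3}\rceil$. For fixed $J$, uniformly over all configurations, STR satisfies*
$$\mathrm{PGSR}_m\ge\Big(\max\big\{s_j(\mu_{(k')}+\delta-1/J):\ j\le J,\ g_j(F_k)\le c-2/J\big\}\Big)^m-o(1).$$

The proof in EC.1 rests on a dichotomy. Either the survey already contains a good shortlist, or the top $m$ alternatives stand nearly $\delta$ above almost all others and the tests can detect them. In particular, no bound on the number of good alternatives is needed.

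## 4. Properties of the STR Algorithm

### 4.1. Exact Optimality

STR examines alternatives separately. A competitor may interleave its queries, revisit alternatives, and redirect its budget after each discovery. We now show that this freedom gains nothing in the limit.

Fix $F$ with $\Theta_F\neq\emptyset$, and fix $\varepsilon\in(0,1)$. Let $\lambda_0\ge0$ be a supergradient of $\Psi_F^\varepsilon$ at $c$, and put $\beta=\Psi_F^\varepsilon(c)-\lambda_0c\ge0$. Every test with $\pi_T(F)\le\varepsilon$ satisfies
$$\min_{\theta\in\Theta_F}\pi_T(\theta)-\lambda_0e_T(F)\le\beta.$$
These tests form a convex set. The map $\Lambda\mapsto\pi_T(\Lambda)$ is affine and continuous on the compact set of distributions on $\Theta_F$. The minimax theorem (Fan 1953) therefore gives one distribution $\Lambda$ on $\Theta_F$ such that
$$\pi_T(\Lambda)-\lambda_0e_T(F)\le\beta\qquad\text{whenever }\pi_T(F)\le\varepsilon. \tag{4.1}$$

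Consider the following random instance. A uniformly chosen set of $m$ *planted* alternatives receives independent types from $\Lambda$, and the others receive independent types from $F$. The only good screening is the planted set.

Let $p(w)$ and $q(w)$ be the likelihoods of a transcript $w$ when the type is drawn from $\Lambda$ and from $F$, respectively. Put $K=2/\varepsilon$ and $L=2/\varepsilon^2$. An alternative is *flagged*, permanently, once $p(w)>Kq(w)$ or its cost reaches $L$. Until then it is *live*. Define the *effort* of a query in mode $a$ to a live alternative as
$$u(w,a)=\frac{p(w)}{q(w)}\,\Pr\nolimits_\Lambda\{\text{this query flags it}\mid w,a\}\in[0,K].$$
Other queries have zero effort. Let $U$ be the total effort of an algorithm. Two arguments, proved in EC.2, connect the budget to the success probability.

**Argument 1.** *If an algorithm spends at most $ck+O(1)$, then $U\le k\,(\Psi_F^\varepsilon(c)+\varepsilon c+\varepsilon)$ with probability tending to one.*

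**Argument 2.** *For every algorithm with a finite budget and every $y\ge0$,*
$$\Pr\{\text{all planted alternatives are flagged},\ U\le y\}\le\frac{y^m}{k(k-1)\cdots(k-m+1)}.$$

The first says that a budget buys only a limited amount of effort. The second says that, on the effort scale, discoveries come essentially no faster than $m$ independent uniform points on $[0,k]$. Together with Lemma 2, they yield our main result.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $B=ck$.*

*(a) There is a sequence $J_k\to\infty$, not depending on the population, such that STR satisfies*
$$\liminf_{k\to\infty}\mathrm{PGSR}_m\ge\Psi_F(c)^m$$
*for every $F$ and every sequence of configurations with population $F$.*

*(b) For every $F$ and every algorithm, even one designed for $F$, some sequence of configurations with population $F$ satisfies*
$$\limsup_{k\to\infty}\mathrm{PGS}_m\le\Psi_F(c)^m.$$

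*Consequently, the minimax values of $\mathrm{PGS}_m$ and $\mathrm{PGSR}_m$ over all configurations both converge to $\inf_F\Psi_F(c)^m$.*

Lemma 1(b) with $b=\mu_F$ gives $\Psi_F(C(\alpha))\ge1-\alpha$ for every $F$. Thus STR is also sample optimal and consistent in the sense of LFH, under Assumption 1 alone.

### 4.2. Normal Responses, Temperature and Conversations

We evaluate the screening power in three models. Write $\kappa=\delta^2/(2\sigma^2)$, and let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. The proof is in EC.2.

**Proposition 1.**

*(a) Normal responses. Let responses be i.i.d. $N(\theta,\sigma^2)$ at unit cost, with $\mu(\theta)=\theta$ and $\Theta$ an interval containing $\mu_F+\delta$. Put $H_F=\int2\sigma^2(\mu_F+\delta-x)^{-2}\,dF(x)$. Then*
$$e^{-c/H_F}\le1-\Psi_F(c)\le e^{-\kappa c+\kappa+\sqrt{2\kappa}},$$
*and $-\log(1-\Psi_F(c))\sim c/H_F$ as $c\to\infty$.*

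*(b) Temperature. Let $S$ be the logistic function, $\Theta$ an interval, and $\mu(\theta)=S(\theta)$. A unit-cost query at temperature $t>0$, chosen from a finite set, independently returns "yes" with probability $S(\theta/t)$. Let $F$ be the point mass at $\theta_0$, and let $\theta_1\in\Theta$ satisfy $S(\theta_1)=S(\theta_0)+\delta$. Then*
$$-\log(1-\Psi_F(c))=c\max_t\mathrm{kl}\big(S(\theta_0/t),S(\theta_1/t)\big)+O(1).$$

*(c) Conversations. The first response in a conversation costs $h\ge1$, and each follow-up costs one. Conversations are i.i.d. A type is any law of a binary response sequence whose terms all have the same mean $\mu$. Let $F$ be the point mass at i.i.d. fair coins, let $\delta\le1/4$, and put $c_0=h/\delta+1/\delta^2$. Then*
$$e^{-8c/c_0}\le1-\Psi_F(c)\le e^{1-c/(2c_0)}.$$

In (a), a point mass has $H_F=1/\kappa$. The normal slippage experiment of LFH has $\sigma=0.6$, gap $0.1$, $m=10$ and $c=500$. For these values the optimal limit lies between $0.988$ and $0.991$. The level of about $0.6$ that they report for EFG-$m$ is attainable in the limit with $c=230$. Unlike EFG-$m$, STR uses $\sigma$ and $\delta$.

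In (b), a temperature other than one biases the verdicts, but the distortion is known and only the divergence matters.

In (c), stateless prompting costs on the order of $h/\delta^2$ per alternative. Follow-ups reduce the number of full prompts from order $\delta^{-2}$ to order $\delta^{-1}$. They cannot reduce it further, because an outstanding alternative might show its advantage only in a fraction $2\delta$ of its conversations.

## 5. Ranking within the Selected Subset

By Theorem 1, ranking a shortlist of fixed length is free even for an optimal algorithm. We now let the length grow. In this section, responses are i.i.d. $N(\mu_i,\sigma^2)$ at unit cost, $\sigma$ is known, and the means are arbitrary real numbers. Let $\mathrm{PGS}_m^*$ and $\mathrm{PGSR}_m^*$ denote the supremum over algorithms of the infimum over mean vectors.

**Theorem 2.** *Suppose that $m\to\infty$ and $m/k\to\rho\in[0,1)$. Define*
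$$B_S=\frac{2\sigma^2}{\delta^2}\,k\log m,\qquad B_{SR}=\frac{2\sigma^2}{\delta^2}\,(k+3m)\log m.$$
*For every $\varepsilon\in(0,1)$:*

*(a) $\mathrm{PGS}_m^*\to1$ if $B\ge(1+\varepsilon)B_S$, and $\mathrm{PGS}_m^*\to0$ if $B\le(1-\varepsilon)B_S$.*

*(b) $\mathrm{PGSR}_m^*\to1$ if $B\ge(1+\varepsilon)B_{SR}$, and $\mathrm{PGSR}_m^*\to0$ if $B\le(1-\varepsilon)B_{SR}$.*

The proof is in EC.3. To screen a typical alternative, an algorithm need only exclude an error of size $\delta$, which takes $\kappa^{-1}\log m$ observations. To rank it, the algorithm must exclude errors of size $\delta/2$, because two opposite errors can reverse a pair. This takes four times as many observations, as in the midpoint problem of Kiefer and Weiss (1957). The total weight is $(k-m)+4m$. For example, ranking the best tenth of a pool adds 30% to the budget.

## 6. Concluding Remarks

For fixed $m$, large-scale screening is exactly as hard as testing one alternative, and the success probability is the $m$th power of the value of that test. Prompts, temperatures and conversation lengths can therefore be compared on a single alternative. For growing $m$ and normal responses, ranking remains free to first order precisely as long as $m=o(k)$.

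These results are asymptotic. The general STR algorithm searches a slowly growing list of tests, and we give no convergence rate or computational bound for it. The algorithms behind Theorem 2 are explicit. Extending that theorem to general evaluators remains open, as does allowing dependence across different alternatives.

# E-Companion

Throughout, "w.h.p." means with probability tending to one.

## EC.1. Technical Supplements for Section 3

### EC.1.1. Proof of Lemma 1

(a) We use the metric median method (see Hsu and Sabato 2016). Choose $\eta'\le\eta/3$ such that types within distance $3\eta'$ have performances within $\eta$. Run the protocol of Assumption 1(ii) with accuracy $\eta'$ a total of $n$ times. By the Azuma–Hoeffding inequality, more than half of the estimates are within $\eta'$ of $\theta$, except with probability $e^{-n/8}$. Some estimate is then within $2\eta'$ of more than half of the estimates, and any such estimate is within $3\eta'$ of $\theta$.

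(b) In round $r=1,\dots,R$, apply (a) with accuracy $\delta/8$ and error $\alpha2^{-r}$. Reject if the estimated performance is below $b+\delta/2$, and pass if all rounds are survived. A high type is rejected with probability at most $\sum_r\alpha2^{-r}\le\alpha$. A low type survives round $r$ with probability at most $2^{-r}$. Its expected cost is therefore at most
$$C(\alpha):=\sum_{r\ge1}2^{1-r}C_{\delta/8}\log(2^r/\alpha).\qquad\square$$

### EC.1.2. Proof of Lemma 2

We analyze STR without the budget cap and show that the cap is w.h.p. not reached. All estimates below are uniform over configurations. All precise measurements are accurate with probability at least $1-1/k$.

*Survey.* The number of the top $k'$ alternatives that are surveyed is hypergeometric with mean at least $k^{1/6}$, so it is at least $m$ w.h.p. Hence, w.h.p., the following hold.

1. At least $m$ surveyed alternatives have performance at least $\hat b-\eta$.
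2. $\hat b\ge\mu_{(k')}-\eta$, so at most $k'$ alternatives have performance above $\hat b+\eta$.
3. $|g_j(\hat F)-g_j(F_k)|\le1/(2J)$ for all $j\le J$, by Chebyshev's inequality and the choice of $\eta$.

Condition on such a survey, and let $j$ be the chosen index.

*Cost.* By item 3, $g_j(F_k)\le c-1/(2J)$. By item 2 and Lemma 1(b), the expected cost of the test phase is at most $kg_j(F_k)+O(k'\log^2k)$. This cost is a sum of independent terms of size $O(\log^2k)$, so its fluctuations are $o(k)$ w.h.p.

The expected number of confirmed alternatives with performance at most $\hat b+\eta$ is at most one. Thus at most $2k'$ alternatives are confirmed w.h.p., and the other two phases cost $O(k'\log k)$. The total is below $ck$ w.h.p.

*Correctness.* Call the surveyed and confirmed alternatives *candidates*. With accurate measurements, every listed performance is at least the $m$th best candidate performance minus $2\eta$. The ranking is good because $2\eta<\delta$.

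If $\mu_{(m)}<\hat b+\delta-3\eta$, item 1 shows that every listed performance is at least $\hat b-3\eta>\mu_{(m)}-\delta$.

Otherwise, each of the top $m$ alternatives has performance at least $\hat b+\delta-3\eta\ge\hat b+3\delta/4$. They become candidates independently, each with probability at least $s_j(\hat b+\delta-3\eta)$. If they all do, the screening is good.

Finally, every index up to $J$ whose load under $F_k$ is at most $c-2/J$ is eligible in step 2, and $\hat b+\delta-3\eta\ge\mu_{(k')}+\delta-1/J$. The bound follows from the choice of $j$ and the monotonicity of the reliabilities. $\square$

## EC.2. Technical Supplements for Section 4

### EC.2.1. Proof of Argument 1

Put $\lambda=\lambda_0+\varepsilon$. Consider a protocol that stops no later than the flag, and let $T$ pass exactly when the flag occurs. Since $p\le Kq$ on live transcripts, a change of measure at each query gives
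$$\mathrm E_F\Big[\sum u\Big]=\pi_T(\Lambda).$$

We claim that
$$\pi_T(\Lambda)-\lambda e_T(F)\le\beta. \tag{EC.1}$$
If $\pi_T(F)\le\varepsilon$, this follows from (4.1). Otherwise, note that $p/q$ is a nonnegative supermartingale under $F$. The inequalities of Ville and Markov give
$$\varepsilon<\pi_T(F)\le1/K+e_T(F)/L.$$
Hence $e_T(F)>1/\varepsilon$, and the left side of (EC.1) is negative. This proves the claim.

Set $W=0$ on flagged transcripts. On live transcripts define, by backward recursion,
$$W(w)=\max\Big\{0,\ \max_a\big(u(w,a)-\lambda h(a)+\mathrm E_F[W(w,a,Y)\mid w,a]\big)\Big\}.$$
An alternative is live for at most $\lceil L\rceil$ queries, so $0\le W\le K\lceil L\rceil$. Applying (EC.1) to the maximizing protocol gives $W(\emptyset)\le\beta$.

Now condition on the planted set. The posterior of an unplanted type depends only on that alternative's own transcript. For each unplanted alternative, take the sum of $u-\lambda h$ over its past live queries and add its current value of $W$. By the definition of $W$, the total over these alternatives is a supermartingale under any algorithm.

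This supermartingale starts at no more than $k\beta$, has bounded increments, and runs for $O(k)$ steps. By the Azuma–Hoeffding inequality, it ends below $k\beta+\varepsilon k/2$ w.h.p. The planted alternatives contribute effort at most $mK\lceil L\rceil$. Since $W\ge0$, w.h.p.
$$U\le k\beta+\lambda ck+\varepsilon k=k\big(\Psi_F^\varepsilon(c)+\varepsilon c+\varepsilon\big).\qquad\square$$

### EC.2.2. Proof of Argument 2

Fix the algorithm's random seed. Write $p(z\mid w,a)$ and $q(z\mid w,a)$ for the predictive densities of the next response. We build a finite measure $Q$ on histories in which some alternatives carry a *mark* that the algorithm does not see.

A query to a live alternative has two branches.

- The unmarked branch has response density $q(z\mid w,a)$ and total mass one.
- The marked branch has density $\frac{p(w)}{q(w)}\,p(z\mid w,a)$, restricted to responses that flag the alternative. Its total mass is $u(w,a)$.

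After its flag, an alternative responds according to $p$ if it is marked and according to $q$ otherwise.

A history whose marked set is $G$ has $Q$-density
$$\prod_{i\in G}p(w_i)\prod_{i\notin G}q(w_i)\cdot\mathbf 1\{\text{every }i\in G\text{ is flagged}\}.$$
Apart from the indicator, this is its true density when $G$ is planted. Averaging over $G$, the probability in Argument 2 equals
$$\binom km^{-1}Q\{\text{exactly }m\text{ marks},\ U\le y\}. \tag{EC.2}$$

We claim that, from any history and for any $y\ge0$, the continuations with exactly $r$ further marks and further effort at most $y$ have mass at most $y^r/r!$.

For $r=0$, this holds because unmarked branches have mass one. For $r\ge1$, use induction on the number of queries that can still be made. At termination the mass is zero. Suppose that the next query has effort $u$. If $u>y$, the mass is again zero. Otherwise it is at most
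$$\frac{(y-u)^r}{r!}+u\,\frac{(y-u)^{r-1}}{(r-1)!}\le\frac{y^r}{r!},$$
by the binomial theorem. Substituting the case $r=m$ into (EC.2) completes the proof. $\square$

### EC.2.3. Proof of Theorem 1

(a) The remainder in Lemma 2 is uniform over configurations. We can therefore let $J=J_k\to\infty$ so slowly that it still tends to zero.

Suppose that $F_k\to F$. Then $g_j(F_k)\to g_j(F)$ for each $j$. For every $x<\mu_F$, the fraction of alternatives with performance above $x$ stays bounded away from zero, so $\liminf\mu_{(k')}\ge\mu_F$. Lemma 2 and left-continuity give
$$\liminf\mathrm{PGSR}_m\ge\big(\sup\{s_j(\mu_F+\delta):g_j(F)<c\}\big)^m.$$

Fix $c'\in(0,c)$ and $\alpha\in\{1/2,1/3,\dots\}$, and choose $\varepsilon$ with $C(\alpha)\varepsilon<c-c'$. Some test has
$$e_T(F)\le c',\qquad\pi_T(F)\le\varepsilon,\qquad\min_{\Theta_F}\pi_T\ge\Psi_F(c')-\alpha.$$
By density of the enumerated tests, the supremum above is at least $(1-\alpha)(\Psi_F(c')-\alpha)$. Let $\alpha\to0$ and $c'\uparrow c$. Concavity gives $\Psi_F(c')\ge(c'/c)\Psi_F(c)$, which proves (a).

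(b) If $\Theta_F$ is empty, there is nothing to prove. Otherwise, run the algorithm on the random instance of Section 4.1. After it returns its list, query each listed alternative until it is flagged. This adds $O(1)$ to the cost and ensures that a good screening flags every planted alternative. By Arguments 1 and 2, the average $\mathrm{PGS}_m$ is at most
$$\big(\Psi_F^\varepsilon(c)+\varepsilon c+\varepsilon\big)^m+o(1).$$

By the law of large numbers, there are $r_k\to0$, not depending on $\varepsilon$ or $\Lambda$, such that $F_k$ is w.h.p. within Prokhorov distance $r_k$ of $F$. The infimum of $\mathrm{PGS}_m$ over configurations within this distance therefore obeys the same bound. Let $\varepsilon\downarrow0$, and for each $k$ choose a configuration within $1/k$ of that infimum.

For the last assertion of the theorem, note that the proof of (a) also applies along subsequences. By compactness, every subsequence of configurations has a further subsequence with a population. $\square$

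### EC.2.4. Proof of Proposition 1

We use two standard tools.

*Information bound.* Let $\theta^*\in\Theta_F$. Suppose that, for each test and each $\theta$ in the support of $F$, the divergence $\mathrm{KL}(P_\theta\|P_{\theta^*})$ between the laws of its record is at most $I(\theta)e_T(\theta)$, with $I$ bounded away from zero. Then
$$1-\Psi_F(c)\ge e^{-c/H},\qquad H=\int I^{-1}\,dF. \tag{EC.3}$$

To see this, take a test that is feasible for $\Psi_F^\varepsilon(c)$, and put $z=1-\pi_T(\theta^*)$. Outside a set of $F$-measure $\sqrt\varepsilon$, we have $\pi_T(\theta)\le\sqrt\varepsilon$. For such $\theta$, data processing gives
$$I(\theta)e_T(\theta)\ge(1-\sqrt\varepsilon)\log(1/z)-o(1)\qquad(\varepsilon\downarrow0),$$
uniformly in $T$. Divide by $I(\theta)$, integrate, and let $\varepsilon\downarrow0$.

*Wald test* (Wald 1947). Suppose that independent repetitions of a protocol yield copies of a variable $V$ with $\mathrm E_\theta e^V\le1$ on $\Theta_F$. Reject once their sum reaches $A>0$, and pass if this has not happened after $N$ repetitions. By Ville's inequality, each type in $\Theta_F$ passes with probability at least $1-e^{-A}$.

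If $V$ has mean $I>0$ and expected overshoot at most $\omega$, Wald's identity bounds the expected number of repetitions by $(A+\omega)/I$. The pass probability is then at most $(A+\omega)/(IN)$, which vanishes as $N\to\infty$.

(a) Put $b=\mu_F+\delta$ and $I(x)=(b-x)^2/(2\sigma^2)$. The first inequality is (EC.3) with $\theta^*=b$. For a response $Y$ and $x<b$, let
$$V_x=\frac{b-x}{\sigma^2}\Big(\frac{b+x}2-Y\Big). \tag{EC.4}$$
Then $\mathrm Ee^{V_x}\le1$ whenever the mean is at least $b$. At mean $x$, we have $V_x\sim N(I(x),2I(x))$. A normal variable has decreasing mean residual life, so we may take
$$\omega=\mathrm E[V_x\mid V_x\ge0]\le I(x)+\sqrt{2I(x)}.$$
At smaller means the test stops no later. Choosing $x=\mu_F$ and $A=\kappa c-\kappa-\sqrt{2\kappa}$ gives the second inequality, which is trivial if $A\le0$.

For the asymptotic statement, take a grid of $M$ points whose largest point is $\mu_F$. Compute the $M$ corresponding sums from the same responses, and reject when any of them reaches $A+\log M$. Types in $\Theta_F$ still pass with probability at least $1-e^{-A}$. The expected cost is at most $(A+O(1))\int I(x^+)^{-1}dF(x)$, where $x^+$ is the least grid point not below $x$. As the grid is refined, the integral tends to $H_F$.

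(b) By the chain rule, (EC.3) holds with $\theta^*=\theta_1$ and $I$ equal to the stated maximum. Conversely, use the maximizing temperature, and let $V$ be the log-likelihood ratio of $\theta_0$ to $\theta_1$. Then $\mathrm E_\theta e^V$ decreases in $\theta$ and equals one at $\theta_1$. Since $V$ is bounded, the Wald test gives the matching bound.

(c) First take $\theta^*$ to be i.i.d. Bernoulli with mean $1/2+\delta$. The divergence per response is $-\frac12\log(1-4\delta^2)\le4\delta^2$.

Next take the type whose conversation consists entirely of ones with probability $2\delta$, and of fair coins otherwise. It also has mean $1/2+\delta$. The log-likelihood ratio of fair coins to this type is at most $-\log(1-2\delta)\le4\delta$ per conversation. Thus (EC.3) holds with $I=\min\{4\delta^2,4\delta/h\}\le8/c_0$.

Conversely, let $\bar Y$ be the average of a conversation with $\lceil1/\delta\rceil$ responses, which costs at most $h+1/\delta$. Use the betting increment $V=\log(3/2+\delta-\bar Y)$, as in Waudby-Smith and Ramdas (2024). We have $\mathrm E_\theta e^V\le1$ on $\Theta_F$, and $V\le1$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, under fair coins
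$$\mathrm EV\ge\delta-\delta^2-\delta/4\ge\delta/2.$$
The Wald test therefore has expected cost at most $2c_0(A+1)$, which gives the second inequality. $\square$

## EC.3. Technical Supplements for Section 5

### EC.3.1. Proof of Theorem 2: Sufficiency

Fix a small $\eta\in(0,\delta/12)$. A precise measurement now means the average of $\lceil8\sigma^2\eta^{-2}\log k\rceil$ fresh responses. All precise measurements have error at most $\eta$ w.h.p. The estimates below are uniform in the means.

**Case $\rho=0$.** Here $B_{SR}\sim B_S$, so it suffices to screen and rank with budget $(1+\varepsilon)B_S$. Put $R=k/m\to\infty$, and note that eventually $\log k\le2\log m\log R$.

Survey $\lceil kR^{-1/2}\rceil$ random alternatives, at cost $o(k\log m)$, and define $\hat b$ as in STR. Let $k'=\lceil kR^{-1/3}\rceil$. The survey contains on average at least $mR^{1/6}$ of the top $k'$ alternatives, and hence at least $m$ of them w.h.p. So items 1 and 2 of EC.1.2 hold w.h.p.

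Apply to every other alternative the Wald test (EC.4) with
$$x=\hat b+\eta,\quad b=\hat b+\delta-3\eta,\quad A=\log m+\sqrt{\log m},\quad N=\lceil(\log m)(\log R)^2\rceil.$$
Then finish as in step 3 of STR, using the alternatives that pass.

An alternative with mean at most $x$ has expected cost at most $2\sigma^2(A+O(1))/(\delta-4\eta)^2$, and it passes with probability $O((\log R)^{-2})$. The remaining alternatives cost at most $k'N=o(k\log m)$ in total. The total cost of the tests has variance at most $kN^2=o(k^2)$.

By Markov's inequality, at most $k'+k(\log R)^{-3/2}$ alternatives pass w.h.p., and measuring them costs $o(k\log m)$. For small $\eta$, the budget is therefore respected w.h.p. The correctness argument of EC.1.2 applies, with failure probability at most $me^{-A}+o(1)\to0$.

**Case $\rho>0$.** Now $\log k\sim\log m$. Take $n=\lceil(1+\varepsilon/2)\kappa^{-1}\log k\rceil$ responses from every alternative. Choose $\eta$ such that $(1+\varepsilon/2)(1-5\eta/\delta)^2>1$, and put $r=\lceil k/\log k\rceil$. By the normal tail bound, w.h.p. every sample mean has error at most $\delta-5\eta$, and fewer than $r$ have error above $\eta$.

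Sort the alternatives by sample mean and accept the first $m-r$. Precisely measure the next $2r$, at cost $O(k)$, and accept the best $r$ of them. Let $x$ and $y$ be the sample means at positions $m-r$ and $m+r$.

Fewer than $m$ alternatives have true mean above $x+\eta$, so $\mu_{(m)}\le x+\eta$. The first $m-r$ alternatives have means at least $x-\delta+5\eta$ and are therefore good. For the other $r$ choices, there are two possibilities.

- None of the true top $m$ lies beyond position $m+r$. Then at least $r$ of them are in the middle group, and the choices have means at least $\mu_{(m)}-2\eta$.
- One of them does. Then $\mu_{(m)}\le y+\delta-5\eta$. At least $r$ middle alternatives have means at least $y-\eta$, so the choices have means at least $y-3\eta>\mu_{(m)}-\delta$.

Thus good screening costs $kn+O(k)$.

To rank, extend each accepted alternative's initial sample from $n$ to $4n$ responses, and sort by the new averages. Imagine these $4n$ responses drawn in advance for all $k$ alternatives. All their averages have error below $\delta/2$, except with probability $2ke^{-n\kappa}\to0$. The ranking is then good, and the total cost is $(k+3m)n+O(k)$. $\square$

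### EC.3.2. Proof of Theorem 2: Necessity

We first prepare a lemma.

**Lemma EC.1.** *Fix $\gamma>0$ and $\varepsilon\in(0,1)$. Let $s\to\infty$ and $s/n\to0$. Suppose that an algorithm takes at most $(1-\varepsilon)\,2\sigma^2\gamma^{-2}n\log s$ responses from $n$ alternatives.*

*(a) If a uniformly random set of $s$ alternatives has mean $\gamma$ and the rest have mean zero, the probability of identifying this set tends to zero.*

*(b) If the means are independently $\gamma$ or $-\gamma$ with probability $s/n$ each, and zero otherwise, the probability of ordering the alternatives so that every $\gamma$ precedes every $-\gamma$ tends to zero.*

*Proof.* Let $\Gamma=\{\gamma\}$ for (a) and $\Gamma=\{\gamma,-\gamma\}$ for (b). In both cases, first let the means be independent, taking each value in $\Gamma$ with probability $s/n$ and zero otherwise. The means then remain independent given the data.

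Put $N=(1-\varepsilon/2)\,2\sigma^2\gamma^{-2}\log s$. At least $\varepsilon n/2$ alternatives receive at most $N$ responses.

Draw all response streams in advance. Call a stream *typical* if its mean is zero and its partial sums up to time $N$ stay within $\pm N^{2/3}$. Streams are typical independently, with probability tending to one by Kolmogorov's inequality. By Hoeffding's inequality, at most $\varepsilon n/4$ streams are atypical, except with probability $e^{-\Omega(n)}$.

Outside this exception, at least $\varepsilon n/4$ alternatives end with at most $N$ responses and a sum within $\pm N^{2/3}$. Let $D$ be the set of all alternatives with these two properties. It is determined by the data.

For $i\in D$, the likelihood ratio of each value in $\Gamma$ to zero lies between $s^{-1+\varepsilon/2-o(1)}$ and $s^{o(1)}$. Hence, for large $s$, every value in $\{0\}\cup\Gamma$ has posterior probability at least $s^{\varepsilon/4}/n$.

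For (a), the probability of labeling every alternative correctly under the independent prior is therefore at most $e^{-\Omega(n)}+\exp(-\varepsilon s^{\varepsilon/4}/4)$. The event that exactly $s$ means equal $\gamma$ has probability $\Omega(s^{-1/2})$. Conditioning on this event gives the prior in (a), and the bound still tends to zero.

For (b), split $D$ into an earlier and a later half according to the returned order. Given the data, the earlier half contains a $-\gamma$ and the later half contains a $\gamma$, except with probability $\exp(-\Omega(s^{\varepsilon/4}))$. $\square$

Take $s=\lfloor m/\log m\rfloor$, so that $\log s\sim\log m$ and $s=o(m)$. We divide the alternatives into two independent pools. Lemma EC.1 is unaffected by shifting or reflecting the means.

*Screening and ranking.* Pool 1 has $k-m+s$ alternatives. A random set of $s$ of them has mean $\delta$, and the rest have mean zero. Pool 2 has $m-s$ alternatives with means as in Lemma EC.1(b) for $\gamma=\delta/2$, shifted up by $3\delta$.

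The only good screening consists of pool 2 and the $s$ exceptional members of pool 1. Success therefore requires solving problem (a) in pool 1 and problem (b) in pool 2. The corresponding budgets $2\sigma^2\gamma^{-2}n\log s$ are
$$B_1\sim(k-m)\kappa^{-1}\log m,\qquad B_2\sim4m\kappa^{-1}\log m,$$
and $B_1+B_2\sim B_{SR}$.

*Screening only.* If $\rho=0$, use the same instance. Screening alone requires solving pool 1, and $B_1\sim B_S$, so Lemma EC.1(a) gives the claim.

If $\rho>0$, let pool 1 have $k-m$ alternatives, with a random set of $s$ at mean $\delta$ and the rest at zero. Let pool 2 have $m$ alternatives, with a random set of $s$ at mean zero and the rest at $\delta$. A good screening solves problem (a) in both pools, and now $B_1+B_2\sim B_S$.

In both two-pool arguments, the assumed budget is eventually at most $(1-\varepsilon/2)(B_1+B_2)$. On every run, some pool $j$ therefore receives at most $(1-\varepsilon/2)B_j$ responses. For each $j$, obtain an algorithm for pool $j$ alone by simulating the other pool and aborting when this allowance would be exceeded. By Lemma EC.1, the probability of succeeding within the allowance tends to zero.

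A union bound over $j=1,2$ shows that the average success probability tends to zero for every sequence of algorithms. So does the minimax success probability. $\square$
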